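# A discontinuous threshold for $k$-clubs in random graphs and its effect on LP relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-club of a graph is a set of nodes whose induced subgraph has diameter at most $k$. We study the maximum $k$-club problem on the random graph $G(n,p)$ for fixed $k\ge2$. With $d=np$ and $\lambda=d^k/n$, we show that the problem has a discontinuous threshold at $\lambda=\log n+\log\log n+O(1)$. Below it, provided that $d\ge\log^2n$, a maximum $k$-club has $(1+o(1))\kappa d^{\lfloor k/2\rfloor}$ nodes, where $\kappa$ is 1 for even $k$ and the clique number for odd $k$. Above it, a maximum $k$-club misses only $O(n/\log n)$ nodes. When edges are inserted in random order, a single edge raises the optimum from $O(\sqrt{n\log n})$ to $(1-o(1))n$. The LP relaxations of the chain, recursive, and cut formulations have a gap of order $n/d^{\lfloor k/2\rfloor}$ in the first range and are asymptotically tight in the second. If $\lambda$ is of order $\log n$ and below the threshold, branch-and-bound on the node variables of any of these formulations needs $2^{n^{\Omega(1)}}$ subproblems, even to prove the upper bound $n/10$. All results hold with high probability.

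## 1. Introduction

A set $S$ of nodes of an undirected graph is a $k$-club if every two of its members are linked by a path with at most $k$ edges that stays inside $S$. The notion comes from social network analysis, where it serves as a less restrictive cluster model than the clique (Mokken, 1979). Finding a largest $k$-club is NP-hard (Bourjolly, Laporte, & Pesant, 2002). For $k\ge2$, a subset of a $k$-club need not be a $k$-club, and this sets the problem apart from the maximum clique problem (Mahdavi Pajouh & Balasundaram, 2012).

Many integer formulations have been proposed, and random graphs are a standard testbed for them. Experiments show that running times are very sensitive to $k$ and to the edge density. Almeida and Carvalho (2014) point to this sensitivity as a reason for theoretical study, and they rank the formulations by the strength of their linear programming (LP) relaxations. Such a ranking does not tell how far the relaxations are from the optimum, or why some densities are hard. In this paper we address both questions for random graphs and every fixed $k\ge2$.

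Section 2 fixes the notation and Section 3 states the results. Section 4 reviews the formulations and the probabilistic tools. Section 5 determines which sizes a $k$-club can have, and Section 6 locates the threshold. Section 7 deals with LP relaxations and branch-and-bound, and Section 8 concludes. Two longer proofs are given in the appendices.

## 2. Definitions, terminology, and notation

Let $G=(V,E)$ have $n$ nodes. A path is *short* if it has at most $k$ edges, and its *inner* nodes are those other than its ends. A pair of nodes is *far* if no short path links it. The set of nodes within distance $i$ of $v$ is $B_i(v)$, and $G[S]$ is the subgraph induced by $S$. We write $\omega_k(G)$ for the maximum size of a $k$-club, so $\omega_1(G)$ is the clique number. Let $r=\lfloor k/2\rfloor$. Let $\kappa=1$ if $k$ is even and $\kappa=\omega_1(G)$ if $k$ is odd.

From now on $k\ge2$ is fixed and $G=G(n,p)$ contains each edge independently with probability $p=p(n)$. A statement holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. We put

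$$d=np,\qquad \lambda=d^k/n,\qquad L=\log n,\qquad \lambda^*=L+\log L,$$

with natural logarithms. Implicit constants may depend on $k$ and on other fixed parameters. Random graphs of different densities are coupled so that the sparser is a subgraph of the denser. A $k$-club remains a $k$-club when edges are added, and we refer to this fact as *monotonicity*.

A formulation [F] has a binary variable $x_v$ for each node, possibly auxiliary variables, and the objective $\max\sum_vx_v$. The optimal value of its LP relaxation is $Z[\mathrm F]_{LP}$. A *branching tree* is a rooted binary tree of subproblems in which each branching fixes a free node variable to 0 in one child and to 1 in the other. It *certifies* the bound $\beta$ if the LP relaxation at every leaf is infeasible or has value at most $\beta$.

## 3. Motivation and overview

Bourjolly et al. (2002) report that, on graphs with up to 200 nodes, very dense instances are solved almost at once and the hardest ones have density near 0.15. Veremyev and Boginski (2012) suggest, on experimental grounds, that the relaxation of their formulation is good when $k$ is large. To explain such observations one first needs to know $\omega_k(G)$.

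Bollobás (1981) showed that the whole graph becomes a $k$-club at $\lambda=2L+O(1)$. Every $k$-club is a clique in the $k$-th power of $G$, and Frieze, Kang, Raut, Sweering, and Verbeek (2026) study colourings of this power for bounded $d$ and for $\lambda\le n^{-\Omega(1)}$. Pineda-Villavicencio and Wood (2015) proved that a graph of bounded arboricity, maximum degree $\Delta$, and diameter $k$ has $O(\Delta^r)$ nodes. To our knowledge, the way in which $\omega_k(G)$ grows from sublinear size to $n$ had not been determined, even for $k=2$. Our first result shows that it jumps, at about half the value of $\lambda$ at which the diameter becomes $k$.

**Theorem 1.** *For every $k\ge2$ there is a constant $C$ such that each of the following holds whp.*

*(a) If $d\ge L^2$ and $\lambda\le\lambda^*-C$, then $\omega_k(G)=(1+o(1))\kappa d^r$. For $k=2$ it equals the maximum degree plus one.*

*(b) If $\lambda\ge\lambda^*+C$, then $\omega_k(G)\ge n-2n/L$.*

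*(c) If the edges of the complete graph are inserted one at a time in uniformly random order, then some single insertion raises $\omega_k$ from $O((nL)^{r/k})$ to $(1-o(1))n$.*

For $k=2$ and $n=200$, the equation $\lambda=\lambda^*$ gives $p\approx0.19$. This is consistent with the experiments, although an asymptotic theorem proves nothing about graphs of that size.

The next two results concern *pairwise* formulations, a class defined in Section 4.1 that contains the chain, recursive, and cut formulations. Both hold for all pairwise formulations simultaneously.

**Theorem 2.** *Let [F] be a pairwise formulation. Each of the following holds whp.*

*(a) If $d\ge L^2$ and $\lambda\le\lambda^*-C$, then $Z[\mathrm F]_{LP}/\omega_k(G)=\Theta(n/d^r)$, which is $\Omega(\sqrt{n/L})$.*

*(b) If $\lambda\ge\lambda^*+C$, then $Z[\mathrm F]_{LP}/\omega_k(G)=1+O(1/L)$.*

*(c) If $\lambda-L\to-\infty$, then $Z[\mathrm F]_{LP}=(1/2+o(1))n$.*

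**Theorem 3.** *Let [F] be a pairwise formulation.*

*(a) If $\lambda\le L/3$, then whp some branching tree with $n^{O(e^\lambda)}$ leaves certifies the bound $n/10$.*

*(b) For every $c>0$ there is $\eta>0$ with the following property. If $cL\le\lambda\le\lambda^*-C$, then whp every branching tree that certifies the bound $n/10$ has at least $2^{n^\eta}$ leaves. In particular, so does every tree that certifies the optimal value.*

Thus there is a band of densities in which branch-and-bound fails under every rule for choosing the node variable. The band ends abruptly, since just above it the root relaxation is asymptotically tight.

## 4. Review of formulations and probabilistic tools

### 4.1. Pairwise formulations

For distinct nodes $a,b$, let $P_{ab}$ be the convex hull of the incidence vectors of all sets $S$ such that either $\{a,b\}\not\subseteq S$ or $G[S]$ contains a short $a$–$b$ path. We call a formulation *pairwise* if the projection of its LP feasible set onto the node variables

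- lies in $[0,1]^V$ and satisfies the *packing constraints* $x_a+x_b\le1$ for all far pairs, and
- contains $\bigcap_{a,b}P_{ab}$.

The class contains the chain formulation [F_C] of Bourjolly et al. (2002) and the recursive formulation [F_R] of Veremyev and Boginski (2012). It also contains [F_N], [F_S], and [F_EC] of Almeida and Carvalho (2012, 2014), and the path-like and cut-like formulations of Salemi and Buchanan (2020). Indeed, once the auxiliary variables are maximized, each of these reduces to constraints $x_a+x_b-1\le f_{ab}(x)$ for nonadjacent $a,b$. Here $f_{ab}$ is concave and vanishes for far pairs. The constraint holds at the points that generate $P_{ab}$, and hence on all of $P_{ab}$.

**Lemma 1.** *Let $I\subseteq T\subseteq V$. Suppose that each node of $I$ is linked to each node of $T\setminus I$ by a short path in $G[T]$. Suppose also that any two nodes of $I$ are linked by a short path in $G[I]$ or by two internally disjoint short paths in $G[T]$. Then the point equal to 1 on $I$, to $1/2$ on $T\setminus I$, and to 0 elsewhere is LP feasible for every pairwise formulation.*

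**Proof.** For every $Y\subseteq T\setminus I$, the point is the midpoint of the incidence vectors of $I\cup Y$ and $T\setminus Y$. Given $a,b$, we choose $Y$ so that both vectors lie in $P_{ab}$. If $a,b\in T\setminus I$, take $Y=\{a\}$. If $a,b\in I$ are linked by two paths as stated, let $Y$ consist of the nodes outside $I$ on one of them. Otherwise take $Y=\emptyset$. □

Taking $I=\emptyset$ and $T=V$ shows that $n/2\le Z[\mathrm F]_{LP}\le n$ for every graph.

### 4.2. Probabilistic tools

Consider a random subset of a finite set, with elements chosen independently. By Harris's inequality, decreasing events are positively correlated, and an increasing and a decreasing event are negatively correlated. Now let $X$ count the members of a given family of sets that are contained in the random subset, and let $\mu=\mathbb EX$. Let $\Gamma$ be the sum, over ordered pairs of distinct intersecting members, of the probability that both are contained in it. Janson's inequalities state that, for $0\le t\le\mu$,

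$$\Pr(X=0)\le e^{-\mu+\Gamma},\qquad \Pr(X\le\mu-t)\le e^{-t^2/(2(\mu+\Gamma))}.\tag{1}$$

See Janson, Łuczak, and Ruciński (2000, Chapter 2).

**Lemma 2.** *If $d\ge L^2$ and $\lambda=O(L)$, then whp the following hold.*

*(P1) Every node $v$ has degree $(1+o(1))d$, and $|B_r(v)|=(1+o(1))d^r$.*

*(P2) Any two nodes are linked by $O(1)$ paths of length less than $k$, and by at most $M$ short paths, where $M=O(L)$ and $M=d^{o(1)}$.*

*(P3) The adjacency matrix differs from $p\mathbf 1\mathbf 1^{\mathsf T}$ by a matrix of spectral norm $O(\sqrt d)$.*

*(P4) Every set of $s$ nodes spans at most $3s(sp+L)$ edges.*

*(P5) For fixed $\gamma\in(0,1)$, if $\ell\le3$ and $|U|d^\ell\le n^{1-\gamma}$, then every family of edge-disjoint paths of length $\ell$ with both ends in $U$ has $O(|U|)$ members.*

**Proof.** Since $d^r=o(n)$, (P1) follows from Chernoff's bound applied to the layers of a breadth-first search. Property (P3) holds whenever $d\ge L$, by Lei and Rinaldo (2015, Theorem 5.2).

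A given pair is linked by $j$ internally disjoint paths of length $\ell\ge2$ with probability at most $(d^\ell/n)^j/j!$. So whp all such families have size $O(1)$ for $\ell<k$. For $\ell=k$ they have size $O(L)$, and size $O(1)$ if $\lambda\le n^{-1/2}$. Every path of length $\ell$ linking the pair passes through an inner node of a maximal family, and this node splits it into two shorter paths. Induction on $\ell$ gives (P2), since $L=d^{o(1)}$ when $\lambda>n^{-1/2}$.

For (P4), sum $n^s(es^2p/2m)^m$ over $s$, with $m=\lceil3s(sp+L)\rceil$. For (P5), sum $n^u(eu^2d^\ell/nm)^m\le n^{-2u}$ over the admissible sizes $u=|U|$, with $m=\lceil3/\gamma\rceil u$. □

By letting $\gamma$ tend to zero slowly, we may assume that (P5) holds for each fixed $\gamma$ once $n$ is large. Note that (P5) implies $\kappa=O(1)$.

**Lemma 3.** *Suppose that a graph has maximum degree $O(d)$ and at most $M\ge1$ short paths between any two nodes. If $0\le i\le j\le k-1$ and $\operatorname{dist}(z,z')>j-i$, then $|B_i(z)\cap B_j(z')|=O(Md^{i-1})$.*

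**Proof.** The intersection is empty for $i=0$. Let $i\ge1$, and let $x\ne z$ lie in the intersection. Then $x$ has a neighbour $y\in B_{i-1}(z)$. If a shortest $x$–$z'$ path contains $y$, then $y\in B_{i-1}(z)\cap B_{j-1}(z')$, and by induction there are $O(Md^{i-1})$ such nodes $x$. Otherwise $yx$ is the first edge of a short $y$–$z'$ path, and there are at most $M$ such $x$ for each $y$. □

Throughout the paper, $D=n^{1/(3k)}$.

**Lemma 4.** *Let $1\le\lambda=O(L)$. Let $\Pi$ be a set of $m$ pairs of nodes, with no node in more than $D$ pairs. Let $H$ be a fixed graph on $V$ of maximum degree at most $2D$, and let $V_0\subseteq V$. The following estimates are uniform in these choices.*

*(a) The probability that no pair in $\Pi$ is linked by a path of length $k$ with no edge in $H$ and no inner node in $V_0$ is at most $\exp(-m(\lambda-k\lambda|V_0|/n-o(1)))$.*

*(b) The probability that the pairs in $\Pi$ are linked by at most $m\lambda/2$ paths of length $k$ in total is at most $e^{-m\lambda/9}$.*

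*(c) Suppose that $m$ and $|E(H)|$ are bounded. Given $H\subseteq G$, the probability that every short path linking a pair in $\Pi$ lies in $H$ is $(1+o(1))e^{-m\lambda}$.*

**Proof.** For each pair, the number of potential paths allowed in (a) lies between $n^{k-1}(1-k|V_0|/n-O(D/n))$ and $n^{k-1}$. Fix one such path $P$. Consider another one, $Q$, that shares an edge with $P$ and has $j$ inner nodes outside $P$.

If at least one end of $Q$ lies on $P$, there are $O(Dn^j)$ choices for $Q$, and $Q$ has at least $j+1$ edges outside $P$. Otherwise there are $O(Dn^{j+1})$ choices, and $Q$ has at least $j+2$ edges outside $P$. In both cases it has at most $k-1$ edges outside $P$. Hence

$$\sum_Qp^{|E(Q)\setminus E(P)|}=O(Dd^{k-1}/n)=O(D\lambda/d).$$

So $\Gamma=O(mD\lambda^2/d)=o(m)$, and (1) gives (a), (b), and the upper bound in (c).

For the lower bound in (c), consider the potential short paths that link a given pair and are not contained in $H$. Those with $k-1$ inner nodes that are isolated in $H$ have conditional probabilities summing to at most $\lambda$. Any other one has $j\le k-2$ such inner nodes and at least $j+1$ edges outside $H$, so these contribute $O(d^{k-1}/n)=o(1)$. Each probability is at most $p$, and $p\lambda=o(1)$. Harris's inequality completes the proof. □

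## 5. Possible sizes of a $k$-club

We show that, for $\lambda\le(1+o(1))L$, a $k$-club is either no larger than the obvious construction, up to a factor $1+o(1)$, or almost spanning.

### 5.1. Small $k$-clubs

The union of the sets $B_r(v)$ over a clique with $\kappa$ nodes is a $k$-club. By (P1), (P2), and Lemma 3, it has $(1+o(1))\kappa d^r$ nodes. We next give the matching upper bound. The orientation argument in its proof is that of Pineda-Villavicencio and Wood (2015, Theorem 7).

**Proposition 1.** *If $d\ge L^2$ and $\lambda=O(L)$, then whp every $k$-club with at most $n/L^2$ nodes has at most $(1+o(1))\kappa d^r$ nodes. For $k=2$, every 2-club with between $d/2$ and $n/L^2$ nodes is contained in some set $B_1(v)$.*

**Proof.** Assume (P1)–(P5), and let $S$ be a $k$-club of size $s$ with $d^r/2\le s\le n/L^2$.

*The case $k=2$.* Counting walks of length at most 2 in $G[S]$ with (P3) gives $s^2\le s(1+sp+O(\sqrt d))^2$. Since $sp^2\le\lambda/L^2=o(1)$, we get $s=O(d)$. The average degree $b$ of $G[S]$ is then $d^{o(1)}$, by (P4) if $d\ge n^{1/4}$ and by (P5) otherwise.

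Call a node *heavy* if its degree in $G[S]$ is at least $d^{2/3}$. There are at most $d^{1/3+o(1)}$ heavy nodes, so by (P2) only $o(s)$ nodes have two heavy neighbours. Hence some node has degree at most $2b$ in $G[S]$ and at most one heavy neighbour. This node reaches all of $S$ in two steps. So it has a heavy neighbour $v$, and $|S\setminus B_1(v)|\le d^{2/3+o(1)}$.

Suppose that $w\in S\setminus B_1(v)$. By (P2), $w$ has at most $M+d^{2/3+o(1)}$ neighbours in $S$, and $w$ and each of these neighbours are adjacent to at most $M$ neighbours of $v$. So $w$ reaches only $o(s)$ nodes in two steps, a contradiction.

*The case $k\ge3$.* By (P4), repeatedly removing a node of minimum degree orients $G[S]$ with outdegrees at most $b=6(sp+L)$. Every short path, traversed in a suitable direction, uses at most $r$ edges against their orientation. Counting these paths gives

$$s=O(b^{k-r}d^r).\tag{2}$$

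If $sp\ge L$, then (2) gives $s=O(s\lambda(s/n)^{k-r-1})=o(s)$, because $k-r\ge2$. So $sp<L$ and $s=O(L^kd^r)$. Thus $sd\le n^{(r+1)/k+o(1)}$, and (P5) shows that every $U\subseteq S$ spans $O(|U|)$ edges. We may therefore take $b=O(1)$ in (2), which gives $s=O(d^r)$.

For each ordered pair of distinct nodes of $S$, choose a shortest path in $G[S]$. A *hub* is a node on at least $s^2d^{-1/4}$ chosen paths, so there are $O(d^{1/4})$ hubs. We prove in Appendix A that

$$\text{all but }o(s^2)\text{ chosen paths contain a hub.}\tag{3}$$

Let $X$ be the union of the sets $B_{r-1}(z)$ and $B_r(z)\cap B_j(z')$, where $z,z'$ are hubs, $j\in\{r,k-r\}$, and $\operatorname{dist}(z,z')>j-r$. By Lemma 3, $|X|=O(Md^{r-1/2})=o(s)$. The sets $S_z=(S\cap B_r(z))\setminus X$, indexed by the hubs, are disjoint.

Suppose that a chosen path with both ends outside $X$ contains the hub $z$. Then one end is in $S_z$ and the other is in $B_{k-r}(z)$. By (3), the sets $S_z$ therefore cover all but $o(s)$ nodes of $S$. Moreover, a chosen path from $S_z$ to $S_{z'}$, with $z\ne z'$, can contain a hub only if $k$ is odd and $zz'\in E$.

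Put $\alpha_z=|S_z|/s$. For even $k$ we obtain $\sum_z\alpha_z^2\ge1-o(1)$. For odd $k$ we obtain $\sum_z\alpha_z^2+2\sum_{zz'\in E}\alpha_z\alpha_{z'}\ge1-o(1)$. The theorem of Motzkin and Straus (1965) states that $2\sum_{zz'\in E}\alpha_z\alpha_{z'}\le1-1/\omega_1(G)$ for nonnegative weights of total at most 1. In both cases,

$$\max_z\alpha_z\ge\sum_z\alpha_z^2\ge1/\kappa-o(1),$$

and (P1) gives $s\le(1+o(1))\kappa d^r$. □

### 5.2. Intermediate $k$-clubs

To exclude larger sets by a union bound, we need a given set to be a $k$-club with probability much smaller than $2^{-n}$. The difficulty is that the events "$a$ is far from some node" are dependent for different nodes $a$. We make them independent by first exposing a denser random graph that contains $G$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. If $\lambda\le(1+o(1))L$, then whp no $k$-club has between $n/L^2$ and $(1-\varepsilon)n$ nodes.*

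**Proof.** By monotonicity we may assume that $\lambda=(1+o(1))L$. Let $K$ be a large constant. Obtain $G$ from $G^+=G(n,Kp)$ by retaining each edge with probability $1/K$. Whp $G$ satisfies (P3), and $G^+$ satisfies (P1)–(P3) and the following property.

(∗) For distinct nodes $a,b,b'$, fewer than $5k$ neighbours of $a$ are within distance $k-1$ of both $b$ and $b'$ in $G^+-a$.

To prove (∗), expose $G^+-a$ first. If it obeys the upper bounds on degrees and paths in (P1) and (P2), then Lemma 3 leaves $O(Ld^{k-2})$ candidate nodes. The probability that $5k$ of them are adjacent to $a$ is $O(L^2/d)^{5k}=o(n^{-3})$.

Fix a set $S$ whose size $s$ is in the stated range, and fix $R\subseteq S$ with $|R|=\lfloor s/L^2\rfloor$. Condition on $G^+$ and on $G[S\setminus R]$. Assume that $G^+$ has the above properties and that $G[S\setminus R]$ obeys the norm bound in (P3). It suffices to show that $S$ is then a $k$-club with conditional probability $o(2^{-n})$.

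Let $G'$ be the graph on $S$ formed by $G[S\setminus R]$ and all edges of $G^+[S]$ that meet $R$. It contains $G[S]$. Split its adjacency matrix into blocks according to $R$ and $S\setminus R$. Each block is within $O(\sqrt d)$, in norm, of a constant matrix with entries $p$ or $Kp$. Replacing the blocks by these constant matrices changes the number of walks of length $k$, with any prescribed pattern of visits to $R$, by $O(nd^{k-1/2})=o(|R|s)$. The number of shorter walks is also $o(|R|s)$.

Since $s^{k-1}p^k\le(1-\varepsilon)\lambda$, the walks of length at most $k$ in $G'$ that start in $R$ satisfy two bounds:

- at most $(1-\varepsilon+o(1))KL|R|s$ of them never return to $R$;
- only $O(|R|^2\lambda)+o(|R|s)=o(|R|s)$ of them return to $R$.

For $a\in R$ and $b\in S\setminus R$, let $Q_{ab}$ be the set of edges $au$ of $G^+$ such that $u\in S\setminus R$ is within distance $k-1$ of $b$ in $G[S\setminus R]$. Put $h=\lfloor(1-\varepsilon/2)KL\rfloor$. Call $(a,b)$ *good* if $|Q_{ab}|\le h$ and no short $a$–$b$ path in $G'$ has an inner node in $R$. By the two bounds and Markov's inequality, at least an $\varepsilon/3$ fraction of the pairs are good. So $\Omega(|R|)$ nodes $a\in R$ have $\Omega(s)$ good partners each.

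If $(a,b)$ is good and no edge of $Q_{ab}$ is retained, then $a$ and $b$ are far in $G[S]$. Fix a node $a$ with $t=\Omega(s)$ good partners. Pad each of its sets $Q_{ab}$ to size $h$ with private dummy elements, also retained with probability $1/K$. A padded set is entirely discarded with probability $q=(1-1/K)^h$, and $q\ge n^{-1+\varepsilon/4}$ if $K$ is large.

Apply (1) to the discarded elements. We have $\mu=tq\ge n^{\varepsilon/4-o(1)}$. Each edge lies in $O(d^{k-1})$ of the sets, and by (∗) two sets share fewer than $5k$ elements. Hence

$$\Gamma=O(thd^{k-1}q^2)=O(\mu^2L^4/d).$$

So the probability that $a$ retains an edge of $Q_{ab}$ for every good partner $b$ is at most $\exp(-n^\gamma)$, for some constant $\gamma>0$. For different nodes $a$ these events depend on disjoint sets of edges. The conditional probability that $S$ is a $k$-club is therefore at most $\exp(-\Omega(n^{1+\gamma}/L^4))$. □

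## 6. Location of the threshold

Far pairs can be removed by deleting nodes, but each deletion may create new far pairs. Call a path of length $k$ *critical* if it is the only short path between its ends. Deleting an inner node of a critical path forces the deletion of one of its ends. A node is an inner node of about $\frac{k-1}2n\lambda e^{-\lambda}$ critical paths on average, and this quantity is of constant order exactly when $\lambda=\lambda^*+O(1)$.

### 6.1. Below the threshold

We find a large set of nodes that every almost spanning $k$-club must contain, and then create a far pair inside it. The set is built in the manner of the core of Alon and Kahale (1997).

**Proposition 3.** *There are constants $C_0$ and $\varepsilon>0$ such that, if $\lambda\le\lambda^*-C_0$, then whp no $k$-club has at least $(1-\varepsilon)n$ nodes.*

**Proof.** We first work at $\lambda=\lambda^*-c$, where $c$ is a large constant. Put $\rho=(k-1)e^c/2$, and note that $d^ke^{-\lambda}\to e^c$.

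*Step 1: numbers of critical paths.* Prescribe one or two nodes, and fix $t$. Consider $t$-tuples of potential paths of length $k$, with distinct pairs of ends, each containing a prescribed node. Let $H$ be the union of such a tuple. By Lemma 4(c), all its paths are critical with probability at most $(1+o(1))p^{|E(H)|}e^{-t\lambda}$. Equality holds if the tuple is *generic*, meaning that each path contains exactly one prescribed node and the paths are otherwise disjoint.

Add the paths one at a time. A path with $j$ nodes that are neither prescribed nor on earlier paths has at least $j$ new edges. It therefore contributes a factor $O(d^j)$ to the sum of $p^{|E(H)|}$ over tuples. A nongeneric tuple has $j<k$ at some step, so nongeneric tuples contribute $O(d^{kt-1}e^{-t\lambda})=o(1)$ to the expected number of critical tuples.

This has two consequences. First, the number of critical paths containing a given node has bounded moments of every order. So whp no node lies on more than $D$ critical paths.

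Second, let $X_v$ count the critical paths with inner node $v$. Two given nodes $v,w$ lie on a common critical path with probability $o(1)$. By the method of factorial moments, $(X_v,X_w)$ converges to a pair of independent Poisson variables with mean $\rho$. Call $v$ *poor* if $X_v<12k^2$. By Chebyshev's inequality, whp the fraction of poor nodes is $\Pr(\mathrm{Po}(\rho)<12k^2)+o(1)$.

*Step 2: sparsity.* We claim that for $\varepsilon=c_k\rho^{-4k}$, where $c_k>0$ depends only on $k$, whp the following holds.

(∗∗) For every nonempty $U$ with $|U|\le\varepsilon n$, fewer than $4k|U|$ critical paths have both an end and an inner node in $U$.

Let $u=|U|$ and $m=4ku$. By Step 1, it suffices to consider families of $m$ paths in which no node lies on more than $D$ paths. By Lemma 4(a), such a family with union $H$ consists of critical paths with probability at most $p^{|E(H)|}e^{-m(\lambda-o(1))}$.

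Again add the paths one at a time, giving weight $p$ to each new edge and weight 1 to each old edge. A step from a given node has total weight at most $2D$ along old edges and at most $d$ along new edges. Consider the segment of the next path between its end in $U$ and an inner node in $U$.

- If the segment has only old edges, build the path from that end. The total weight is $O(uDd^{k-1})$.
- Otherwise choose both nodes in $U$, and build from them towards a new edge of the segment. The total weight is $O(u^2pd^{k-1})$.

After multiplication by $e^{-\lambda+o(1)}$, each path thus contributes

$$O\big(\rho u(D/d+u/n)\big)=O\big(\rho u(u/n)^{1/(2k)}\big).$$

Divide by $m!$ and multiply by $\binom nu$. The expected number of violations of size $u$ is at most $(C_k\rho^{4k}u/n)^u$, where $C_k$ depends only on $k$. With $c_k=1/(2C_k)$, the sum over $u\le\varepsilon n$ tends to zero, which proves (∗∗).

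The Poisson probability in Step 1 decays exponentially in $\rho$. So we can fix $c$ such that $\varepsilon\le1/2$ and whp at most $\varepsilon n/2$ nodes are poor.

*Step 3: forced nodes.* Start with the set $Y$ of poor nodes. As long as some node outside $Y$ is an inner node of at least $8k^2$ critical paths with an end in $Y$, add it to $Y$. If the size of $Y$ doubled from $y\ge1$ to $2y$, then at least $8k^2y/(k-1)>4k\cdot2y$ critical paths would have an end and an inner node in $Y$, contradicting (∗∗). So the final set $W=V\setminus Y$ has at least $n/2$ nodes. Each of them is an inner node of at least $4k^2$ critical paths with both ends in $W$.

Let $S$ be a $k$-club with $|S|\ge(1-\varepsilon)n$, and put $U=W\setminus S$. A critical path with an inner node in $U$ and both ends in $W$ must have an end in $U$. There are at least $4k^2|U|/(k-1)$ such paths, so (∗∗) forces $U=\emptyset$. Thus $W\subseteq S$.

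*Step 4: thinning.* Delete each edge of $G$ with probability $1/L$. The result is a random graph with parameter $\lambda^*-c-k+o(1)$. The critical paths of $G$ with both ends in $W$ cover $W$, so they contain at least $n/4$ edges. Whp one of these edges is deleted, and then two nodes of $W$ are far.

Any $k$-club of the thinned graph with at least $(1-\varepsilon)n$ nodes is a $k$-club of $G$. It would contain $W$, which is impossible. By monotonicity, $C_0=c+k+1$ suffices. □

### 6.2. Above the threshold

Here the greedy rule that deletes both nodes of a far pair stops early.

**Proposition 4.** *Let $\lambda\ge\lambda^*+2k+1$. Starting from $G$, delete both nodes of a pair that is far in the current graph, for as long as such a pair exists. Whp this leaves a $k$-club with at least $n-2n/L$ nodes.*

**Proof.** Suppose that $m=\lfloor n/L\rfloor$ pairs are deleted, and let $V_0$ be their union. These pairs are disjoint, and none of them is linked by a path of length $k$ whose inner nodes avoid $V_0$. The existence of such a set of pairs is a decreasing event, so we may take $\lambda=\lambda^*+2k+1$. By Lemma 4(a), its probability is at most

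$$\frac{(n^2/2)^m}{m!}\,e^{-m(\lambda-2k-o(1))}\le\big(1/2+o(1)\big)^m.\qquad\square$$

### 6.3. Proof of Theorem 1

Take $C=\max\{C_0,2k+1\}$. Part (a) follows from Propositions 1–3 and the construction in Section 5.1. Part (b) is Proposition 4.

For (c), give the edges independent uniform labels in $[0,1]$ and insert them in increasing order. Let $G^*$ consist of the edges with label at most $p$, where $p$ corresponds to $\lambda=\lambda^*+C$. Apply Proposition 1, and Proposition 2 with $\varepsilon$ tending slowly to zero. Whp every $k$-club of $G^*$ has either $O((nL)^{r/k})$ or $(1-o(1))n$ nodes. By monotonicity, the same is true of every earlier graph in the process. By (b), $G^*$ has a $k$-club of the second kind. The edge that first creates one is the required edge. □

## 7. Comparison of LP relaxations on random graphs

### 7.1. The root relaxation

**Proof of Theorem 2.** Parts (a) and (b) follow from Theorem 1, the bound $\kappa=O(1)$, and $n/2\le Z[\mathrm F]_{LP}\le n$.

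For (c), we bound the objective using only the packing constraints. Increasing $p$ can only remove such constraints, so we may assume that $\lambda\ge1$. Put $q=e^{-\lambda}$, so that $nq\to\infty$, and let $g_v$ be the number of nodes far from $v$. By Lemma 4(c), $g_v$ has mean $(1+o(1))nq$ and variance $o(n^2q^2)$. Hence whp $\sum_v|g_v-nq|=o(n^2q)$.

Summing all packing constraints gives $\sum_vg_vx_v\le\frac12\sum_vg_v$. It follows that $\sum_vx_v\le(1/2+o(1))n$. □

### 7.2. Branch-and-bound

When far pairs are frequent, fixing one variable to 1 eliminates many others.

**Proof of Theorem 3(a).** Again we use only packing constraints and assume that $\lambda\ge1$. Put $q=e^{-\lambda}$. Let $\Psi$ be the matrix with zero diagonal whose $(a,b)$ entry is $1-q$ if $a,b$ are far and $-q$ otherwise. Expand the trace of $\Psi^4$ according to whether a closed walk has four, three, or two distinct nodes. Lemma 4(c) and $nq^2\to\infty$ give

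$$\mathbb E\operatorname{tr}\Psi^4=o(n^4q^4)+O(n^3q^2+n^2q)=o(n^4q^4).$$

So whp $\|\Psi\|=o(nq)$. Every set $U$ with more than $n/20$ nodes then contains a node that is far from at least $nq/40$ members of $U$.

In each subproblem, let $U$ consist of the free nodes that are not far from any node fixed to 1. If $|U|>n/20$, branch on a node as above. At most $40/q$ variables are fixed to 1 along any branch, so there are $n^{O(1/q)}$ leaves. At a leaf the LP value is at most $n/20+40/q\le n/10$. □

When $\lambda$ is of order $L$, far pairs are too rare for this to work. Exponential lower bounds for the stable set problem on random graphs go back to Chvátal (1977). Here there is an additional obstacle, because two nodes fixed to 1 need a path between them, and later branchings can destroy such paths. The following proposition, proved in Appendix B, overcomes it.

**Proposition 5.** *If $\lambda=\Theta(L)$, there is $\eta>0$, depending only on $k$ and the implicit constants, such that whp the following holds. Take any graph containing $G$, any pairwise formulation for that graph, and any branching tree that certifies the bound $n/3$. Then in some subproblem at least $n^\eta$ variables are fixed to 1, and all variables fixed to 1 correspond to nodes of $G$.*

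**Proof of Theorem 3(b).** For each fixed set $V'$ of $n'=\lfloor n/2\rfloor$ nodes, $G[V']$ is a random graph to which Proposition 5 applies. By Markov's inequality, whp its conclusion holds for at least half of all sets $V'$.

Let $m=\lceil(n')^\eta\rceil$, and take a tree that certifies the bound $n/10\le n'/3$. For each of these sets $V'$, there is a leaf whose branch fixes at least $m$ variables to 1, the first $m$ of them in $V'$. A given leaf serves at most a fraction $2^{-m}$ of all sets $V'$. So there are at least $2^{m-1}$ leaves, and it remains to decrease $\eta$. The last assertion holds because $\omega_k(G)=o(n)$ by Theorem 1(a). □

## 8. Conclusions

For fixed $k$, the maximum $k$-club problem on $G(n,p)$ changes its nature at $(np)^k/n=\log n+\log\log n+O(1)$. The optimum jumps there from $O(\sqrt{n\log n})$ to almost $n$, and all pairwise relaxations pass from a polynomial gap to asymptotic tightness together. The dominance relations among them therefore do not affect the order of the gap in the ranges covered by Theorem 2. Below the threshold, a substantial improvement of the root bound must come from inequalities that are not implied by the polytopes $P_{ab}$.

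We have not determined the position of the jump inside the bounded window, or the best exponent $\eta$ in Theorem 3(b). It is also open here whether that lower bound extends to branching on auxiliary variables or on general disjunctions.

## Appendix A. Proof of (3)

Recall that $k\ge3$, that $s=\Theta(d^r)$, and that every $U\subseteq S$ spans $O(|U|)$ edges. If (3) fails, then along a subsequence there is a family $\mathcal P_0$ of $\Omega(s^2)$ chosen paths that contain no hub.

Classify each path $v_0\ldots v_\ell$ in $\mathcal P_0$ by its length $\ell$ and, for each $i$, by the dyadic interval containing the number of paths of $\mathcal P_0$ that have $v_i$ at position $i$. There are $O(\log d)^{k+1}$ classes, so some class $\mathcal P$ has $d^{2r-o(1)}$ paths. Let $V_i$ be the set of nodes that occur at position $i$ in $\mathcal P$. Passing to a further subsequence, we may assume that $\ell$ is constant and that $|V_i|=d^{h_i+o(1)}$ for constants $h_i$.

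The nodes of $V_i$ occur at position $i$ in $\mathcal P_0$ equally often, up to a factor 2. Hence

$$\text{each node is at position }i\text{ in at most }d^{2r-h_i+o(1)}\text{ paths of }\mathcal P.\tag{4}$$

Since the paths contain no hub, $1/4\le h_i\le r$. Since a chosen path is determined by its ends, $h_0=h_\ell=r$. By (P1), $|h_{i+1}-h_i|\le1$.

Put $a_i=\max\{h_{i+1}-h_i,0\}$ and fix $\gamma>0$. There are $O(|V_i|+|V_{i+1}|)$ edges between $V_i$ and $V_{i+1}$. So at most $d^{h_i-\gamma+o(1)}$ nodes of $V_i$ have more than $d^{a_i+\gamma}$ neighbours in $V_{i+1}$. By (4), these nodes occur at position $i$ in only $o(|\mathcal P|)$ paths. Counting the remaining paths from $V_0$ gives $2r\le r+\sum_ia_i+k\gamma$. As $\gamma$ is arbitrary and $h_0=h_\ell$, we obtain

$$\sum_ia_i\ge r,\qquad \sum_i|h_{i+1}-h_i|\ge2r.\tag{5}$$

If the sequence $(h_i)$ were first nonincreasing and then nondecreasing, we would have $\sum_ia_i\le r-1/4$. So some strict increase is followed by a strict decrease, with only zero steps between them. Since $\ell\le k\le2r+1$, (5) allows at most one zero step. If there is one, then $k=2r+1$ and all other steps are $\pm1$. Hence there are indices $i<j$ of one of two kinds.

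- We have $j=i+2$ and $\max\{h_i,h_j\}<h_{i+1}\le r$. Then $\max\{h_i,h_j\}+2<r+2\le k$.
- We have $j=i+3$, $k=2r+1$, and $h_{i+1}=h_{i+2}=h_i+1=h_j+1$. Then $1/4\le h_i\le r-1$, so $r\ge2$ and $h_i+3\le r+2<k$.

In both cases $U=V_i\cup V_j$ satisfies $|U|d^{j-i}\le n^{1-\gamma'}$ for some constant $\gamma'>0$. Also $h_{i+1}>\max\{h_i,h_j\}$.

By (4), we can greedily select $d^{h_{i+1}-o(1)}$ segments $v_i\ldots v_j$ of paths in $\mathcal P$ with pairwise disjoint sets of inner nodes. At most $|U|$ of them have an inner node in $U$. The others are edge-disjoint paths with both ends in $U$, and their number is not $O(|U|)$. This contradicts (P5). □

## Appendix B. Proof of Proposition 5

We descend the tree while maintaining a feasible point of the kind given in Lemma 1, as in the adversary arguments of Pudlák and Impagliazzo (2000). At each round we repair the pair of nodes that has lost the most paths. The analysis of this rule adapts the averaging argument of Dietz and Sleator (1987).

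### B.1. Weak and strong pairs

Call a pair *weak* if it is linked by fewer than $\lambda/2$ paths of length $k$, and *strong* otherwise. By Lemma 4(b), there is a constant $\gamma\in(0,1)$ such that

$$\text{any }j\le D\text{ given pairs are all weak with probability at most }n^{-\gamma j}.\tag{6}$$

Using (6) to bound the $\lceil4/\gamma\rceil$-th factorial moment, we see that whp every node belongs to at most $n^{1-\gamma/2}$ weak pairs.

By (P2), a node is an inner node of only $O(1)$ paths of length $k$ between a given pair. So for some constant $\delta>0$, we can *reserve* $\lfloor\delta L\rfloor$ internally disjoint paths of length $k$ for each strong pair.

The *shadow* $Y(J)$ of a set $J$ consists of $J$ and all nodes that form a weak pair with a node of $J$. A path is *hit* by $Y(J)$ if it has an inner node in $Y(J)$.

**Lemma 5.** *There are constants $K$ and $\eta_0>0$ such that whp the following holds for all $1\le N\le n^{\eta_0}$. For any set of at most $N$ strong pairs and any $J$ with $|J|\le kN$, at most $KN$ of the reserved paths of these pairs are hit by $Y(J)$.*

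**Proof.** Put $\eta_1=1/(24k^2)$ and $\eta_0=\min\{\eta_1/2,\gamma/5\}$. Whp every subgraph with $v$ nodes and $e\le n^{\eta_1}$ edges satisfies

$$kv-(k-1)e\ge-e/(6k).\tag{7}$$

Indeed, we may ignore isolated nodes, so that $v\le2e$. Since $p=n^{-(k-1)/k+o(1)}$, the expected number of violations with given $v$ and $e$ is at most $n^vv^{2e}p^e\le n^{-e/(12k^2)+o(e)}$.

Consider the family of reserved paths of the given pairs that are hit. Let $A$ be the union of the pairs. Call a path of the family *entangled* if one of its inner nodes is in $A$ or is an inner node of another path of the family. Let $H$ consist of $A$ and the entangled paths, and let $e$ be its number of edges.

Build $H$ from $A$ by adding the entangled paths one at a time. The new edges of each path split into *ears*, which are paths with old ends and new inner nodes. An ear of length $\ell$ changes the left side of (7) by $\ell-k$. So the number $\sigma$ of ears shorter than $k$ is at most $k|A|+e/(6k)$.

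An ear of length $k$ is a whole path $P$ with no inner node in $A$. Some later ear must end at an inner node of $P$. Otherwise all these nodes have degree 2 in $H$, and no other path of the family could pass through them, although $P$ is entangled. That later ear is shorter than $k$, because it has an end outside $A$. Hence there are at most $2\sigma$ ears of length $k$. We get $e\le3k\sigma$, and so $e\le6k^2|A|$.

Thus some node of $A$ has degree at most $12k^2$ in $H$, and some pair has at most $12k^2$ entangled paths. Keep the other paths of this pair, remove the pair and its paths from the family, and repeat. The kept paths have pairwise disjoint sets of inner nodes. Discard those with an inner node in $J$ or in the original set $A$. In total we lose at most $(12k^2+k+2)N$ paths.

The remaining paths are edge-disjoint. Each has its own inner node outside $J$ that forms a weak pair with a node of $J$. Put $K'=\lceil2(k+3)/\gamma\rceil$, and suppose that $K'N$ paths remain. The presence of given paths is an increasing event, and the weakness of given pairs is a decreasing event. By Harris's inequality and (6), the expected number of such configurations is at most

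$$(n+1)^{(k+2)N}\big(N\lambda\cdot k\cdot kN\cdot n^{-\gamma}\big)^{K'N}\le n^{-N/2}.$$

The sum over $N$ tends to zero, so $K=12k^2+k+2+K'$ suffices. □

### B.2. Descending the tree

We maintain sets $I\subseteq J\subseteq V$, initially empty, and put $T=I\cup(V\setminus Y(J))$. A strong pair is *open* if both its nodes are in $T$ and it has not yet been repaired. Its *load* is the number of its reserved paths hit by $Y(J)$.

Suppose that the current subproblem branches on $x_v$. If $v\in I$, we take the branch $x_v=1$. If $v\notin T$, which includes all nodes outside $G$, we take $x_v=0$. Otherwise we take $x_v=1$ and play a *round*.

In a round, we first add $v$ to $I$ and $J$. Then we *repair* an open pair of maximum load, as follows.

- If the pair has a node outside $I$, add that node to $J$, so that it leaves $T$.
- Otherwise choose a reserved path of the pair that is not hit, and add its inner nodes to $I$ and $J$.

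Nodes enter $I$ only from $V\setminus Y(J)$, so $T$ never grows. Hence all variables fixed to 1 belong to $I$, and all variables fixed to 0 lie outside $T$.

Let $m=\lceil n^\eta\rceil$, where $0<\eta<\eta_0$ is small. During the first $m$ rounds,

$$|T|\ge n-km(1+n^{1-\gamma/2})=(1-o(1))n.$$

In particular, there is always an open pair.

We claim that throughout these rounds every open pair has at least two reserved paths that are not hit. This also shows that the repairs can be carried out.

Consider a moment at which $t\le m$ repairs have been made. Call it time $t+1$, and let $\pi_{t+1}$ be any pair that is open then. Let time 0 be the start. For $1\le i\le t$, let time $i$ be the moment just before the $i$-th repair, and let $\pi_i$ be the repaired pair. At most $k$ nodes join $J$ between consecutive times. The pairs $\pi_i,\ldots,\pi_{t+1}$ are distinct and are all open at time $i$.

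Let $a_i$ be the average load of $\pi_i,\ldots,\pi_{t+1}$ at time $i$, with $a_0=0$. For $0\le i\le t$, let $w_i$ count the reserved paths of $\pi_{i+1},\ldots,\pi_{t+1}$ that are first hit between times $i$ and $i+1$. Since $\pi_i$ has maximum load at time $i$,

$$a_{i+1}\le a_i+\frac{w_i}{t+1-i}.$$

For a power of two $N$, group the indices $i$ with $N/2<t+1-i\le N$. They involve at most $N$ pairs and at most $kN$ new nodes of $J$. By Lemma 5, their values $w_i$ sum to at most $KN$, so the group contributes at most $2K$. Therefore the load of $\pi_{t+1}$ is

$$a_{t+1}\le2K\big(\log_2(m+1)+2\big)\le\lfloor\delta L\rfloor-2,$$

provided that $\eta$ is small enough. This proves the claim.

We now check the hypotheses of Lemma 1 between rounds. If $a\in I$ and $b\in T\setminus I$, then $b\notin Y(J)$, so the pair is strong. It is open, because a repaired pair either has a node outside $T$ or lies in $I$. By the claim, it is linked by a short path in $G[T]$. For $a,b\in I$ there are three cases.

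- If the pair is open, the claim gives two internally disjoint short paths in $G[T]$.
- If it has been repaired, it is linked by a short path in $G[I]$.
- If it is weak, then $a$ and $b$ entered $I$ together, since otherwise the later one would have been in the shadow of the earlier one. They are inner nodes of one repair path, so they are linked by a short path in $G[I]$.

By Lemma 1, each subproblem visited before the end of round $m$ has a feasible point of value at least $|T|/2>n/3$. None of them is a leaf. We therefore complete $m$ rounds and reach a subproblem in which at least $m$ variables are fixed to 1, all of them in $I\subseteq V$. □
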